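# A PRIOR WHOSE POSTERIOR CONVERGES EXPONENTIALLY AT EVERY STATIONARY ERGODIC PROCESS, WITH IMPLICATIONS FOR DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

(Abbreviated title: Posteriors for Ergodic Processes)

**Summary**

One prior, supported on a countable family of mixing Markov chains, is shown to be consistent at every real-valued stationary ergodic process. The posterior probability outside any weak neighborhood of the true law is exponentially small, with probability one. Nothing is assumed about mixing, memory, moments, or the existence of densities. The same convergence holds for the entropy rate, for all finite-dimensional densities in $L^1$ whenever the process has a transition density, and in Ornstein's distance for Bernoulli processes. When the relative entropy rate is finite, the exact exponent of every parameter set is determined, and the Bayes estimator of the transition density is consistent in information. In contrast, mixtures of Markov chains with full support have exponent zero at every such process.

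*AMS subject classifications.* Primary 62G20, 62F15; secondary 60G10, 94A17.

*Key words and phrases.* Posterior consistency, ergodic process, relative entropy rate, density estimation, large deviations, equilibrium state.

## 1. Introduction

Let $X^n=(X_1,\dots,X_n)$ be a sample from a stationary ergodic process with unknown law $P$ and values in a standard Borel space $(\mathbf X,\mathbf B)$. Given process laws $\{Q_\theta:\theta\in\Theta\}$ with densities $q_\theta^n$ for $X^n$, and a prior $\nu$, the posterior is

$$\nu(A\mid X^n)=\frac{m(X^n,A)}{m(X^n,\Theta)},\qquad m(x^n,A)=\int_A q^n_\theta(x^n)\,\nu(d\theta).\tag{1}$$

Write $\bar D(P\|Q)=\lim n^{-1}D(P^n\|Q^n)$ for the relative entropy rate, where $P^n$ is the law of $X^n$. The prior is *information dense* at $P$ if it charges $\{\theta:\bar D(P\|Q_\theta)<\varepsilon\}$ for each $\varepsilon>0$. A sequence $a_n\ge0$ is *exponentially small* if $\limsup n^{-1}\log a_n<0$.

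For information dense priors on Markov processes, Barron (1988) showed that posterior probabilities are exponentially small exactly when certain uniformly powerful tests exist. He suggested that such priors could be made information dense at a large class of ergodic laws, but he constructed tests only for independent observations. There are two obstacles to going further. The ergodic theorem has no rate. Moreover, a chain that switches rarely between imitating $P$ and doing something else is far from $P$, although its relative entropy rate from $P$ is nearly zero. We show that a single prior nevertheless gives exponential convergence at all ergodic processes.

Fix a probability measure $\lambda$ on $\mathbf X$ and a refining sequence of partitions $T_1,T_2,\dots$ that generates $\mathbf B$, where $T_l$ has $2^l$ cells of equal $\lambda$-measure. On the line, take $\lambda$ with a positive density and cut at its dyadic quantiles. On $\mathbf R^d$, take a product of such measures and split the coordinates in turn. All densities are with respect to powers of $\lambda$, and stationary processes are extended to negative times.

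The *$T_l$-quantization* of a process is the sequence of cells it visits. A *cell chain of level $l$* is a stationary process with two properties. Its $T_l$-quantization is a finite-order Markov chain with strictly positive transition probabilities. Given the cells, the $X_t$ are independent and distributed as $\lambda$ within them. A cell chain is thus a mixing Markov process whose densities are positive step functions. For a prior on cell chains, (1) is defined for every data sequence, even when $P$ is singular.

Enumerate as $C_1,C_2,\dots$ the cylinders $\{X_1\in A_1,\dots,X_j\in A_j\}$ in which $A_1,\dots,A_j$ are cells of a common $T_l$, and put

$$w(P,Q)=\sum_{a\ge1}2^{-a}|P(C_a)-Q(C_a)|.\tag{2}$$

In the Euclidean cases, each open subset of $\mathbf X^j$ is an increasing union of finite unions of such products. Hence every weak neighborhood of $P$ contains a $w$-ball about $P$.

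Let $h_l(P)$ be the entropy rate of the $T_l$-quantization, and let $H(P)=\bar D(P\|\lambda^{\mathbf Z})\in[0,\infty]$. Ornstein's distance $\bar d_l(P,Q)$ is the least probability, over stationary couplings, that the two $T_l$-quantizations differ at time zero. A *B-process*, or Bernoulli process, is a stationary coding of an i.i.d. sequence. Some conclusions use one of the following conditions.

(T) The conditional law of $X_1$ given the whole past $X_{\le0}$ almost surely has a density.

(F) $H(P)<\infty$.

Condition (F) implies (T), and (T) implies that each $P^j$ has a density $p^j$.

**Theorem 1:** *There is a prior $\nu$ on a countable family of cell chains, depending only on $\lambda$ and the partitions, with the following property. For every stationary ergodic $P$, with probability one, each of these sets has exponentially small posterior probability, for all $\varepsilon>0$ and $j,l\ge1$:*

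*(i) $\{\theta:w(P,Q_\theta)\ge\varepsilon\}$, with an exponent that can be taken to depend only on $\varepsilon$;*

*(ii) $\{\theta:|h_l(Q_\theta)-h_l(P)|\ge\varepsilon\}$, and $\{\theta:H(Q_\theta)\notin V\}$ for any neighborhood $V$ of $H(P)$ in $[0,\infty]$;*

*(iii) $\{\theta:\int|p^j-q_\theta^j|\,d\lambda^j\ge\varepsilon\}$, if $P$ satisfies (T);*

*(iv) $\{\theta:\bar d_l(P,Q_\theta)\ge\varepsilon\}$, if the $T_l$-quantization of $P$ is a B-process.*

Some hypothesis is needed in (iii). Adams and Nobel (1998) showed that no estimator of the marginal density is $L^1$ consistent for all ergodic processes that have one. The hypothesis in (iv) is necessary, because quantized cell chains are B-processes and that class is $\bar d$-closed.

Under (F) all the exponents can be identified.

**Theorem 2:** *The same prior is information dense at every stationary ergodic $P$ satisfying (F). For such $P$, with probability one, simultaneously for all nonempty $A\subset\Theta$,*

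$$\lim_{n\to\infty}\frac1n\log\nu(A\mid X^n)=-\inf_{\theta\in A}\bar D(P\|Q_\theta).\tag{3}$$

Thus Barron's approximation of the posterior by a multiple of $e^{-n\bar D(P\|Q_\theta)}\nu(d\theta)$ gives the correct exponent for every set.

Now consider the posterior means of the densities and of the transition laws,

$$\hat p_n^j=\int q_\theta^j\,\nu(d\theta\mid X^n),\qquad \hat P_n(\cdot\mid z)=\int Q_\theta(\cdot\mid z)\,\nu(d\theta\mid X^n),$$

where $z$ denotes an infinite past.

**Proposition 3:** *Let $P$ be stationary and ergodic. Under (T), $\int|\hat p_n^j-p^j|\,d\lambda^j\to0$ with probability one, for every $j$. Under (F),*

$$\int D\big(P(\cdot\mid z)\,\|\,\hat P_n(\cdot\mid z)\big)\,P(dz)\to0$$

*with probability one and in expectation.*

No averaging over sample sizes is involved. The second loss integrates over a fresh past $z$, so it measures the error in the whole transition law.

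The choice of prior matters. Say that a prior on cell chains has *full support* if, for each level and order, it charges every nonempty open set of positive transition matrices. The usual prior, with a random level, a random order, and independent Dirichlet rows, is of this kind.

**Proposition 4:** *Let $\mu$ have full support, and let $P$ be stationary and ergodic and satisfy (F). For every nonempty $w$-open set $G$ of stationary laws, $n^{-1}\log\mu(G\mid X^n)\to0$ with probability one.*

The sample size at which the bounds of Theorem 1 take effect depends on $P$ and on the sample path. The theorem therefore gives no rate for the error of an estimator. The orders of our chains grow rapidly, and we make no claim about practical computation.

Section 2 reviews earlier work. The prior is constructed in Section 3 and its posterior is analyzed in Section 4. Section 5 deduces Theorem 1 and Proposition 3. Section 6 proves Proposition 4, and Section 7 gives examples. An approximation lemma is left to the Appendix.

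## 2. History and Discussion

For independent observations, Freedman (1963) and Fabius (1964) found priors that are weakly consistent at every distribution. Theorem 1(i) is a counterpart for time series. Exponential convergence under a relative entropy support condition goes back to Schwartz (1965) and Barron (1988). It was developed by Barron, Schervish and Wasserman (1999), Walker (2004), Choi and Ramamoorthi (2008), and Xing and Ranneby (2008).

For stationary observations, Lijoi, Prünster and Walker (2007) obtain consistency outside a set of prior measure zero. Results at a specified process have required more structure. Examples are Markov models in Tang and Ghosal (2007), partially observed Markov models in Douc, Olsson and Roueff (2020), and compact families of Gibbs measures in McGoff, Mukherjee and Nobel (2022). The general theorems of Ghosal and van der Vaart (2007) and Kleijn (2021) take the existence of tests as a hypothesis.

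The closest predecessor of Theorem 2 is Shalizi (2009). He proves limits of the form (3) under hypotheses that tie a sieve and the prior to the speed of convergence under the true process. Here one prior serves all processes. Moreover, (3) alone does not give consistency, since it does not exclude distant laws with negligible relative entropy rate. We know of no earlier prior shown to converge exponentially at all ergodic processes while being information dense at them, even on two symbols, or to be $L^1$ consistent under (T) alone.

Non-Bayesian procedures of comparable scope are known. Györfi (1981) estimates a marginal density under a condition like (T). Ryabko (1988, 2009) and Dębowski (2023) construct mixtures whose code lengths estimate entropy rates. Ornstein and Weiss (1990) estimate every B-process in $\bar d$.

Several of our ingredients are borrowed. The mixture in Lemma 5 is of Ryabko's type. The histogram estimate in Lemma 8 uses the martingale decomposition familiar from Györfi's work. Our roughness functional is modeled on Barron's smoothness condition. Interactions that act on long local averages are the Kac potentials of statistical mechanics (Lebowitz and Penrose 1966). Applying the ergodic theorem to a supremum of errors is the device of Breiman (1957). Lemma 7 is a version, uniform over our family, of the positive-divergence property of Marton and Shields (1994).

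The new step is to build each chain from a universal code together with a penalty. The penalty is charged, per observation, whenever a long window of data has statistics unlike those of the chain. Such a chain cannot cheaply imitate another process, yet the family remains information dense.

## 3. Construction of the Prior

For stationary $P$, let $P_l$ be the law obtained by keeping the $T_l$-cells and redrawing the positions within them independently from $\lambda$. Its densities $p_l^n$ are histograms. We call $P$ *flat at level $l$* if $P=P_l$. Put

$$H_l(P)=H(P_l)=l\log2-h_l(P),\qquad H_\infty(P)=H(P).$$

By superadditivity $H(P)=\sup_n n^{-1}D(P^n\|\lambda^n)$, and interchanging suprema gives $H_l(P)\uparrow H(P)$.

We use three standard facts. For a cell chain $Q$ and stationary $P$,

$$\bar D(P\|Q)=E_P\,D\big(P(\cdot\mid X_{\le0})\,\|\,Q(\cdot\mid X_{\le0})\big).\tag{4}$$

For ergodic $P$, with probability one,

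$$n^{-1}\log p_i^n(X^n)\to H_i(P),\quad\text{and under (F),}\quad n^{-1}\log p^n(X^n)\to H(P).\tag{5}$$

For (4) and (5) see Barron (1985). Finally, Markov's inequality gives, for any probability density $f$,

$$P\{f(X^n)>n^2p^n(X^n)\}\le n^{-2}.\tag{6}$$

The same holds with $p_i^n$ in place of $p^n$ if $f$ depends only on the $T_i$-cells.

**Distances.** For sequences $h,h'$ indexed by $\{1,2,\dots,\infty\}$, set

$$e(h,h')=|\tanh h_\infty-\tanh h'_\infty|+\sum_{i<\infty}2^{-i}|\tanh h_i-\tanh h_i'|.$$

Let $\|\cdot\|$ denote total variation distance, normalized to be at most one. The *roughness* of $P$ is

$$r(P)=\sum_{j,i\ge1}2^{-j-i}\|P^j-P_i^j\|\in[0,1].$$

Since $\|P^j-P^j_i\|=\sup_{l\ge i}\|P_l^j-P_i^j\|$, each term is lower semicontinuous for $w$, and so is $r$. Among laws flat at a fixed level, $r$ is $w$-continuous. Define the metrics

$$\rho(P,Q)=w(P,Q)+e\big(H_\bullet(P),H_\bullet(Q)\big),\qquad\rho^+(P,Q)=\rho(P,Q)+|r(P)-r(Q)|.$$

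**A universal code.** List the cell chains with rational transition probabilities as $R_1,R_2,\dots$. Allowing repetitions, arrange that $R_1=\lambda^{\mathbf Z}$ and that $R_a$ has level at most $a$. Note that a cell chain of one level is also a cell chain of every higher level. Let $U=\sum_a2^{-a}R_a$. Its histogram densities satisfy $1/2\le u_i^k\le2^{ik}$.

**Lemma 5:** *Let $P$ be stationary and ergodic. With probability one, $k^{-1}\log u_i^k(X^k)\to H_i(P)$ for each finite $i$. For any sequence $i_k\to\infty$, with probability one, $k^{-1}\log u^k_{i_k}(X^k)\to H(P)$.*

**Proof:** The upper bounds follow from (5), (6) and the Borel–Cantelli lemma. The second upper bound is trivial if $H(P)=\infty$.

If $R_a$ has level at most $i$, then $u_i^k$ is at least $2^{-a}$ times the density of $R_a^k$. By the ergodic theorem, the lower limit is at least the $P$-expectation of the log transition density of $R_a$. Choose $R_a$ with transition probabilities at least $1-\delta$ times the order-$j$ conditional probabilities of the $T_i$-quantization of $P$. Letting $\delta\to0$ and $j\to\infty$ gives the lower bound $H_i(P)$. For the sequence $i_k$, this argument applies to every $i$. ∎

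**Window statistics.** Fix a level $l$ and a length $k\ge2$. For $x\in\mathbf X^k$, repeat $x$ periodically, shift by a uniform random amount, and flatten at level $l$. Call the resulting stationary law $\hat P_x$. For a cylinder $C$ of length $j$, fewer than $j$ of the $k$ shifts wrap around, so every stationary $P$ satisfies

$$|E_P\hat P_{X^k}(C)-P_l(C)|\le j/k.\tag{7}$$

For $i\le\infty$ put $\hat H_i(x)=k^{-1}\log u^k_{\min(i,l)}(x)$, so that $-1\le\hat H_i\le l$.

Given a target cell chain $R$ of level $l$ and $0<\beta\le1$, define the penalty and the potential by

$$\pi(x)=w(\hat P_x,R)+e\big(\hat H_\bullet(x),H_\bullet(R)\big)+|r(\hat P_x)-r(R)|,\qquad\psi(x)=\hat H_\infty(x)-\beta\pi(x).$$

Both depend only on the $T_l$-cells of $x$, and $0\le\pi\le6$.

**Lemma 6:** *There are a cell chain $Q$ of level $l$ and order $k-1$, and a constant $c\le0$, such that for all $n\ge k$ and all $x^n$,*

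$$\Big|\log q^n(x^n)-\sum_{t=0}^{n-k}\big(\psi(x_{t+1},\dots,x_{t+k})-c\big)\Big|\le6(l+6)k.\tag{8}$$

*As $k\to\infty$ with $l,R,\beta$ fixed, $c\to0$ and $\rho^+(Q,R)\to0$.*

**Remark:** Taking expectations in (8) shows that, for every stationary $P$,

$$\bar D(P\|Q)=H(P)-E_P\psi+c.\tag{9}$$

The prior uses $\beta=1$. Small values of $\beta$ are used in Section 6.

**Proof of Lemma 6:** Put $B=l+6$, so that $|\psi|\le B$. Consider the matrix $K$, indexed by words of $k-1$ cells, with

$$K(x_1\cdots x_{k-1},\,x_2\cdots x_k)=2^{-l}e^{\psi(x_1,\dots,x_k)}$$

and all other entries zero. Exactly one path of length $k-1$ joins any two words. Hence the entries of $K^{k-1}$ are positive and within a factor $e^{2Bk}$ of each other. Let $e^c$ be the Perron eigenvalue of $K$, and $v$ a positive right eigenvector. The row sums give $|c|\le B$, and the bound on $K^{k-1}$ gives $\max v/\min v\le e^{2Bk}$.

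Let $Q$ be the stationary chain with transition density

$$q(x_k\mid x_1,\dots,x_{k-1})=e^{\psi(x_1,\dots,x_k)-c}\,\frac{v(x_2\cdots x_k)}{v(x_1\cdots x_{k-1})}.$$

Given any past, the density of the next $k-1$ observations lies between $e^{-4Bk}$ and $e^{4Bk}$. The stationary density $q^{k-1}$ therefore obeys the same bounds. Multiplying the transition densities and telescoping gives (8).

For $i\le l$ and stationary $P$, define

$$\Delta_i(P)=H_i(P)-E_P\hat H_i=\lim_{b\to\infty}\frac1{bk}D\big(P_i^{bk}\,\|\,(U_i^k)^{\otimes b}\big).$$

The last expression and the data processing inequality give $0\le\Delta_i\le\Delta_l$. Apply (9) first with $P=Q$ and then with $P=R$. Both laws are flat at level $l$, so

$$0\le\Delta_l(Q)+\beta E_Q\pi=-c\le\Delta_l(R)+\beta E_R\pi.$$

The right side tends to zero as $k\to\infty$. This follows from Lemma 5, the ergodic theorem for $R$, the continuity of $r$ on flat laws, and bounded convergence. Thus $c$, $\Delta_l(Q)$ and $E_Q\pi$ all tend to zero.

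By (7), $Q(C)\to R(C)$ for each cylinder $C$. So $w(Q,R)\to0$, and by flatness $r(Q)\to r(R)$. Since $\hat H_i$ stays in $[-1,l]$, $E_Q\pi\to0$ also gives $E_Q\hat H_i\to H_i(R)$. For $i\le l$ we conclude that

$$H_i(Q)=E_Q\hat H_i+\Delta_i(Q)\to H_i(R).$$

The coordinates with $i>l$ equal the one with $i=l$. ∎

**The prior.** Let $\Theta=\{(l,a):1\le a\le l\}$. For $\theta=(l,a)$, let $Q_\theta$, $c_\theta$ and $\pi_\theta$ be given by Lemma 6 with level $l$, target $R_a$, $\beta=1$, and window length $k_l$. Choose the $k_l$ strictly increasing and so large that

$$k_l\ge2^{l^2},\qquad|c_\theta|+\rho^+(Q_\theta,R_a)\le1/l\quad\text{for all }a\le l.\tag{10}$$

Take $\nu(\{\theta\})$ proportional to $e^{-k_l^2}$. Parameters of the same level have the same weight and share the term $\hat H_\infty$ of the potential.

On this family, the relative entropy rate controls the weak distance.

**Lemma 7:** *For each $\varepsilon>0$ there is $\gamma(\varepsilon)>0$ such that $\bar D(P\|Q_\theta)\ge\gamma(\varepsilon)$ whenever $P$ is stationary, $\theta\in\Theta$, and $w(P,Q_\theta)\ge\varepsilon$.*

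**Proof:** By (9) and $\Delta_l(P)\ge0$, we have $\bar D(P\|Q_\theta)\ge E_P\,w(\hat P_{X^{k_l}},R_a)+c_\theta$. By Jensen's inequality, (7) and (10), this is at least $w(P,Q_\theta)-\eta_l$, where $\eta_l\to0$ does not depend on $P$ or $a$. This settles all but finitely many $\theta$.

Fix one remaining chain $Q$. Let $P'$ agree with $P$ on $X_{\le0}$ and follow the transitions of $Q$ thereafter. By (4), the chain rule and Pinsker's inequality, the laws of $X_{\le N}$ under $P$ and $P'$ are within $(N\bar D(P\|Q))^{1/2}$ in variation. Since $Q$ has positive transitions, the $P'$-probability of a cylinder $C$, shifted to end at time $N$, tends to $Q(C)$ as $N\to\infty$, uniformly in $P$. Hence $\bar D(P\|Q)\to0$ forces $P(C)\to Q(C)$ for each $C$, and so $w(P,Q)\to0$. ∎

## 4. Convergence of Posterior Probabilities

Throughout this section $P$ is stationary and ergodic. Let $\rho_*$ denote $\rho^+$ if $P$ satisfies (T), and $\rho$ otherwise. We first examine the statistics of one window, and then all the windows of the sample.

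For a window $x$ of length $k_l$, with statistics computed at level $l$, put

$$\xi_l(x)=w(\hat P_x,P)+e\big(\hat H_\bullet(x),H_\bullet(P)\big)+\big(r(P)-r(\hat P_x)\big)^+.$$

If (T) holds, replace the last term by $|r(P)-r(\hat P_x)|$. If (F) holds, also add $(H(P)-\hat H_\infty(x))^+$. In each case $\xi_l$ is bounded uniformly in $l$.

**Lemma 8:** *With probability one, $\xi_l(X^{k_l})\to0$.*

**Proof:** The first term tends to zero by the ergodic theorem. Then $(r(P)-r(\hat P))^+\to0$ by lower semicontinuity. The entropy terms tend to zero by Lemma 5.

It remains to prove $r(\hat P)\to r(P)$ under (T). Flattening contracts total variation, so it suffices to show $\|\hat P^j-P^j\|\to0$ for each $j$.

Under (T), the block $(X_{t+1},\dots,X_{t+j})$ has a conditional density $f_t$ given $X_{\le t}$, namely a product of transition densities. The $f_t$ form a stationary ergodic sequence of unit vectors in the separable space $L^1(\lambda^j)$, with mean $p^j$. The ergodic theorem extends to such sequences by approximation with simple functions. Hence $\bar f_k=k^{-1}\sum_{t=0}^{k-1}f_t\to p^j$ in $L^1$ with probability one. Since $p_l^j\to p^j$ in $L^1$, the level-$l$ histogram of $\bar f_{k_l}$ also tends to $p^j$.

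Let $S$ be a union of cells of $T_l^j$. The sum

$$\sum_{t=0}^{k-1}\Big(1_S(X_{t+1},\dots,X_{t+j})-\int_Sf_t\,d\lambda^j\Big)$$

splits, according to $t$ modulo $j$, into $j$ martingales with increments bounded by one. For $k\ge j$, Azuma's inequality bounds the probability that it exceeds $\varepsilon k$ in absolute value by $2j\exp(-\varepsilon^2k/4j)$. There are $2^{2^{jl}}$ sets $S$, and $k_l\ge2^{l^2}$, so these bounds are summable over $S$ and $l$. The periodic extension changes frequencies by at most $j/k_l$. The Borel–Cantelli lemma finishes the proof. ∎

**Theorem 9:** *With probability one, $\nu(\{\theta:\rho_*(P,Q_\theta)\ge\varepsilon\}\mid X^n)$ is exponentially small for every $\varepsilon>0$. More precisely, the following hold with probability one.*

*(1) If $H(P)<\infty$, then (3) holds for all nonempty $A$, and $\nu(A\mid X^n)$ is exponentially small if and only if $\inf_A\rho^+(P,Q_\theta)>0$.*

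*(2) If $H(P)=\infty$, then $\limsup n^{-1}\log\nu(\{\theta:\rho_*(P,Q_\theta)\ge\varepsilon\}\mid X^n)\le-\varepsilon$.*

**Remark:** In case (2), every $\bar D(P\|Q_\theta)$ is infinite and $P^n$ may have no density. The usual comparison with the true likelihood is then unavailable. Instead, each poor parameter is compared with a better one of the same level.

**Proof of Theorems 9 and 2:**

*High levels.* Let $\Theta_n=\{(l,a):k_l\le n^{3/4}\}$. By (10), this set has at most $\log_2n$ elements. At level $l$ we have $q^n_\theta\le2^{ln}$. Outside $\Theta_n$ we have $n<k_l^{4/3}$, and always $l^2\le\log_2k_l$. So for large $n$,

$$m(X^n,\Theta\setminus\Theta_n)\le\sum_{l:\,k_l>n^{3/4}}e^{-k_l^2/2}\le2e^{-n^{3/2}/2}.$$

The parameter $(1,1)$ alone gives $m(X^n,\Theta)\ge e^{-Cn}$ for a constant $C$. The posterior probability of $\Theta\setminus\Theta_n$ thus decays faster than any exponential, and we disregard it.

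*Averages over windows.* At level $l$, let $\operatorname{av}$ denote the average over the $n-k_l+1$ windows of length $k_l$ in $X^n$. Below, $o(1)$ denotes terms that tend to zero with probability one as $n\to\infty$, uniformly over the indicated parameters in $\Theta_n$. Since $(l+6)k_l/n\to0$ uniformly on $\Theta_n$, (8) gives

$$n^{-1}\log q_\theta^n(X^n)=\operatorname{av}\hat H_\infty-\operatorname{av}\pi_\theta-c_\theta+o(1).\tag{11}$$

Put $\varepsilon_L=E\sup_{l\ge L}\xi_l(X^{k_l})$. Lemma 8 and bounded convergence give $\varepsilon_L\to0$. Apply the ergodic theorem to the single function $\sup_{l\ge L}\xi_l$. This yields, for each $L$,

$$\operatorname{av}\xi_l\le\varepsilon_L+o(1)\qquad(l\ge L).\tag{12}$$

This step controls all large levels at once and requires no rate of convergence.

Let $G_l(s)=\operatorname{av}|r(\hat P)-s|$, which is 1-Lipschitz in $s$. For $\theta=(l,a)$ with $l\ge L$, the triangle inequality and (12) give

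$$\big|\operatorname{av}\pi_\theta-\rho(P,R_a)-G_l(r(R_a))\big|\le\varepsilon_L+o(1).\tag{13}$$

Under (T) they also give

$$\big|\operatorname{av}\pi_\theta-\rho^+(P,R_a)\big|\le\varepsilon_L+o(1).\tag{14}$$

*The case $H(P)<\infty$.* By (12), $\operatorname{av}\hat H_\infty\ge H(P)-\varepsilon_L-o(1)$ for $l\ge L$.

For an upper bound, write $k=k_l$ and sort the windows by their starting points modulo $k$. Windows in one class are disjoint, so the product $g_s$ of $u_l^k$ over class $s$ is a probability density on $\mathbf X^n$. By the inequality of arithmetic and geometric means,

$$\exp\sum_{t=0}^{n-k}\hat H_\infty(X_{t+1},\dots,X_{t+k})=\prod_{s=1}^kg_s(X^n)^{1/k}\le\frac1k\sum_{s=1}^kg_s(X^n).$$

Apply (6) to the density on the right, for each of the at most $\log_2n$ levels. The Borel–Cantelli lemma and (5) give $\operatorname{av}\hat H_\infty\le H(P)+o(1)$.

Combining these bounds with (5), (10), (11) and (14), we obtain for $l\ge L$

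$$\Big|\frac1n\log\frac{p^n(X^n)}{q^n_\theta(X^n)}-\rho^+(P,Q_\theta)\Big|\le2\varepsilon_L+\frac1L+o(1).$$

For each fixed $\theta$, the normalized log ratio converges to $\bar D(P\|Q_\theta)$, by (5), (8), (9) and the ergodic theorem. It follows that

$$\big|\bar D(P\|Q_\theta)-\rho^+(P,Q_\theta)\big|\le2\varepsilon_l+1/l.\tag{15}$$

Use the last two displays for $l\ge L$, and pointwise convergence for the finitely many parameters with $l<L$. Letting $L\to\infty$ gives the uniform limit

$$\max_{\theta\in\Theta_n}\Big|\frac1n\log\frac{p^n(X^n)}{q^n_\theta(X^n)}-\bar D(P\|Q_\theta)\Big|\to0.\tag{16}$$

On the event where (5) and (16) hold, every nonempty $A$ satisfies

$$\frac1n\log\frac{m(X^n,A)}{p^n(X^n)}\to-\inf_A\bar D(P\|Q_\theta).$$

Indeed, the upper bound follows by summing over $A\cap\Theta_n$, and the lower bound by keeping any one element of $A$.

By Lemma 10(b) in the Appendix, some $R_a$ is as close to $P$ in $\rho^+$ as we wish. Taking $\theta=(l,a)$ with $l$ large, (10) and (15) show that $\inf_\Theta\bar D(P\|Q_\theta)=0$. So the prior is information dense at $P$, and dividing by $m(X^n,\Theta)$ proves (3).

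By Lemma 7, $\bar D(P\|Q_\theta)$ vanishes exactly when $Q_\theta=P$. Each level contains finitely many parameters, so (15) shows that $\inf_A\bar D(P\|Q_\theta)>0$ if and only if $\inf_A\rho^+(P,Q_\theta)>0$. This proves part (1) and Theorem 2.

*The case $H(P)=\infty$.* Lemma 5 and Fatou's lemma give $E_P\hat H_\infty(X^{k_l})\to\infty$. For fixed $\theta$, $n^{-1}\log q^n_\theta(X^n)$ converges to a limit that is at least $E_P\hat H_\infty(X^{k_l})-6$. Hence $n^{-1}\log m(X^n,\Theta)\to\infty$. For any fixed $L$, the posterior probability of the levels below $L$ therefore decays faster than any exponential.

Fix $\delta>0$. By Lemma 10(c) and compactness, there is a finite set $J$ of indices such that each $s\in[r(P),1]$ has some $b\in J$ with

$$\rho(P,R_b)+|s-r(R_b)|<\delta.$$

Choose $L\ge\max J$ with $\varepsilon_L<\delta$ and $1/L<\delta$. We claim that each $\theta=(l,a)\in\Theta_n$ with $l\ge L$ has a companion $\theta'=(l,b)$ such that

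$$\operatorname{av}\pi_{\theta'}\le\operatorname{av}\pi_\theta-\rho_*(P,R_a)+4\delta+o(1).\tag{17}$$

Under (T), take $b$ corresponding to $s=r(P)$ and use (14).

Otherwise, take $b$ corresponding to $s=\max\{r(P),r(R_a)\}$. Every real $y$ satisfies

$$|y-s|\le|y-r(R_a)|+(r(P)-y)^+,$$

so (12) gives $G_l(s)\le G_l(r(R_a))+\delta+o(1)$. By (13) and the Lipschitz property,

$$\operatorname{av}\pi_{\theta'}\le G_l(s)+2\delta+o(1)\le G_l(r(R_a))+3\delta+o(1).$$

A second use of (13) gives (17).

The parameters $\theta$ and $\theta'$ have equal prior weight and share the term $\operatorname{av}\hat H_\infty$ in (11). Using (10), (17) and $c_{\theta'}\le0$,

$$\nu(\{\theta\}\mid X^n)\le\frac{q^n_\theta(X^n)}{q^n_{\theta'}(X^n)}\le\exp\big\{-n\big(\rho_*(P,Q_\theta)-5\delta-o(1)\big)\big\}.$$

Sum over the at most $\log_2n$ parameters concerned, and let $\delta\to0$. This proves part (2). ∎

## 5. Convergence of Densities and of Estimators

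**Proof of Theorem 1:** Part (i), with exponent $\min\{\varepsilon,\gamma(\varepsilon)\}$, follows from Theorem 9 and Lemma 7. For the other parts, it suffices to show that $\rho_*(P,Q)\to0$, along a sequence of cell chains $Q$, implies convergence in the stated sense. For (ii) this is immediate from the definition of $\rho$.

For (iii), we have $w(P,Q)\to0$ and $r(Q)\to r(P)$. Each term of the series for $r$ is lower semicontinuous, and the series converges uniformly. Convergence of the sum therefore forces $\|Q^j-Q_i^j\|\to\|P^j-P_i^j\|$ for all $i$ and $j$. Also $\|Q^j_i-P^j_i\|\to0$. By the triangle inequality,

$$\limsup\|Q^j-P^j\|\le2\|P^j-P^j_i\|.$$

The right side tends to zero as $i\to\infty$, because $P^j$ has a density.

For (iv), we use Ornstein's theorem that a finite-alphabet B-process is finitely determined. This means that ergodic processes converging to it in finite-dimensional distributions and in entropy rate also converge to it in $\bar d$ (see Shields 1996, Chapter IV). Convergence in $\rho$ supplies both hypotheses for the $T_l$-quantizations. ∎

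**Proof of Proposition 3:** By convexity, $\int|\hat p_n^j-p^j|$ is at most the posterior mean of $\int|q^j_\theta-p^j|$. This integral is bounded by two, so Theorem 1(iii) gives the first claim.

By convexity and (4), the second loss is at most the posterior mean of $\bar D(P\|Q_\theta)$. This function of $\theta$ is bounded, by (15). By (3), the posterior probability that it exceeds any $\varepsilon>0$ tends to zero. The loss therefore tends to zero with probability one, and in expectation by bounded convergence. ∎

## 6. Counterexample

We now show that a prior with full support contains distant chains that predict almost as well as $P$.

**Proof of Proposition 4:** Fix $0<\beta\le1$. By Lemma 10(b), $G$ contains a cell chain $R$. Take $l$ at least the level of $R$, and so large that $H(P)-H_l(P)<\beta$. Let $Q$ be the chain of Lemma 6 with this $l$, $R$ and $\beta$.

For large $k$ we have $Q\in G$. By (9), Lemma 5 and bounded convergence, for large $k$ we also have

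$$\bar D(P\|Q)\le H(P)-E_P\hat H_\infty+6\beta<7\beta.$$

Fix such a $k$. All chains with transition matrices close enough to that of $Q$ lie in $G$ and have densities at least $\frac12e^{-n\beta}q^n$. They have positive prior mass. So with probability one, $m(X^n,G)\ge e^{-9\beta n}p^n(X^n)$ for large $n$.

By (6), the full marginal density is eventually at most $n^2p^n(X^n)$. Hence $\liminf n^{-1}\log\mu(G\mid X^n)\ge-9\beta$, and $\beta$ is arbitrary. ∎

Such priors are information dense at $P$, as the proof shows. By Barron's necessity and sufficiency theorem, the required tests cannot exist against any nonempty open set, even when $P$ is i.i.d. Some thinning of the class of Markov chains is thus unavoidable.

## 7. Examples

Let $\mathbf X=\mathbf R$ and let $\lambda$ be the standard normal law. The same prior is used in every example.

**Example 1:** Independent observations with any density satisfy (T). The posterior converges exponentially in $L^1$ with no condition on tails, smoothness or relative entropy.

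**Example 2:** Let $X_t=f(X_{<t})+\sigma(X_{<t})Z_t$. Here $f$ and $\sigma>0$ are arbitrary measurable functions of the infinite past, and the $Z_t$ are i.i.d. with a density, each independent of $X_{<t}$. Every stationary ergodic solution satisfies (T), so all its finite-dimensional densities are learned in $L^1$. If the solution is a stationary function of the noise, then (iv) also applies at every level. This covers infinite-variance ARMA and GARCH processes.

**Example 3:** An ergodic Gaussian process with one-step prediction variance $\sigma^2>0$ has

$$H(P)=\tfrac12\big(EX_1^2-1-\log\sigma^2\big)<\infty.$$

Theorem 2 and Proposition 3 apply. The process may have long memory or a singular continuous spectral component.

**Example 4:** Let $X_t=f(S^t\omega)$, where $S$ is any ergodic measure-preserving map and $f$ is measurable. The finite-dimensional laws may be singular. Parts (i) and (ii) still hold, so the posterior learns the law of the orbit and the Kolmogorov–Sinai entropy of each partition $f^{-1}T_l$. If independent i.i.d. noise with a density is added, the process remains ergodic and (T) holds. An irrational rotation observed in noise is one such case, and it is not mixing.

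## Appendix

The following approximation result supplies the targets used in Sections 4 and 6.

**Lemma 10:** *(a) Among stationary laws flat at level $l$, convergence in $w$ together with convergence of $H_l$ implies convergence in $\rho^+$.*

*(b) The chains $R_a$ are $\rho^+$-dense in the set of all stationary laws.*

*(c) If $P$ is stationary, $H(P)=\infty$, and $s\in[r(P),1]$, then $\inf_a\{\rho(P,R_a)+|s-r(R_a)|\}=0$.*

**Proof:** (a) We already know that $r$ converges. For $i<l$, let $Y$ and $Z$ be the $T_l$- and $T_i$-quantizations, and write $\mathcal H$ for Shannon entropy. By subadditivity,

$$h_i=\inf_nn^{-1}\mathcal H(Z^n),\qquad h_l-h_i=\inf_nn^{-1}\mathcal H(Y^n\mid Z^n).$$

Both are infima of $w$-continuous functions and so are upper semicontinuous. Their sum converges to its value at the limit law, so each of them does.

(b) As $l\to\infty$, $P_l\to P$ in $\rho^+$. Indeed, cylinder probabilities eventually agree, $H_i(P_l)=H_{\min(i,l)}(P)$, and $\|P^j_l-P_i^j\|\uparrow\|P^j-P_i^j\|$.

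It remains to approximate $P_l$ by rational chains of level $l$. By (a), we need only control $w$ and $H_l$. First mix $P_l$ with a small multiple of $\lambda^{\mathbf Z}$. This makes all cylinder probabilities positive and changes $H_l$ little, since the entropy rate is affine. Next take the Markov approximation of high order $j$. It has the same $(j+1)$-dimensional law, and its entropy rate converges as $j\to\infty$. Finally, perturb the transition probabilities to rational values.

(c) Fix $\delta>0$. By the proof of (b), for every large $l$ there is a rational cell chain $R$ of level $l$ with $\rho^+(P,R)<\delta$. Take $l'>l$, mark one $T_{l'}$-cell inside each $T_l$-cell, and let $S$ be the union of the marked cells.

For $0\le\alpha<1$, let $R^{(\alpha)}$ have the same $T_l$-quantization as $R$. Given the cells, draw each position independently: from $\lambda$ on the marked subcell with probability $\alpha$, and from $\lambda$ on the whole cell otherwise. This is a cell chain of level $l'$, and it is rational when $\alpha$ is.

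The modification leaves unchanged the cylinders and the coordinates $H_i$ of level at most $l$. It can only increase $H_\infty$, which moves that coordinate toward $H(P)=\infty$. The remaining coordinates have total weight tending to zero with $l$. So for large $l$, $\rho(P,R^{(\alpha)})<2\delta$ for all $\alpha$ and $l'$.

The function $\alpha\mapsto r(R^{(\alpha)})$ is continuous and starts within $\delta$ of $r(P)$. The event $X_1\in S$ has probability at least $\alpha$ under $R^{(\alpha)}$. After flattening at level $i$, its probability is at most $2^i\lambda(S)=2^{i+l-l'}$. Every distance in the series for $r(R^{(\alpha)})$ is therefore at least $\alpha-2^{i+l-l'}$, and $r(R^{(\alpha)})>1-\delta$ when $l'$ is large and $\alpha$ is near one. By the intermediate value theorem, some rational $\alpha$ gives $|s-r(R^{(\alpha)})|<2\delta$. ∎
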